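# Finite-Sample Selective Inference after Marginal Screening in Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective inference attaches valid $p$-values to variables chosen from the data. It is exact for Gaussian responses. For high dimensional logistic regression, the available guarantees are asymptotic and commonly presuppose that no active variable was discarded. We construct selective $p$-values for the true coefficients of a sparse logistic model after marginal screening. Their selective type I error is at most $\alpha$ for every sample size, every design and every coefficient vector with at most $s$ nonzero entries, however rare the selection event is. Screening uses all the data, is not randomized, and may miss active variables. The $p$-value is a truncated normal tail probability with explicit corrections. For sub-Gaussian designs with $s\log(nd)=o(\sqrt n)$ and $\log d=o(n^{1/3})$, it is computable in polynomial time, the corrections vanish, and the underlying estimator has the efficient variance. The main tool is a Cameron–Martin inequality for binary responses, in which the nuisance coefficients are removed by convexity instead of conditioning.

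## 1 Introduction

In a classification problem with many more variables than observations, an analyst will often keep the $K$ variables most strongly associated with the label and then ask which of them matter. Ordinary tests cannot answer this, because the same labels chose the hypotheses. *Data splitting* avoids the difficulty but weakens both steps. *Simultaneous inference* (Berk et al., 2013) protects against every possible selection and pays for that generality. *Selective inference* conditions on the selection that took place, and in the Gaussian linear model it gives an exact truncated normal pivot (Lee and Taylor, 2014; Lee et al., 2016).

Umezu and Takeuchi (2019) proposed such a pivot for logistic regression after marginal screening. Their truncation points have a closed form, in which the discarded variables enter only through the largest discarded score. Their asymptotic argument leaves three difficulties.

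- **Sure screening.** The selected set is assumed to contain all active variables. Otherwise an inactive variable can be declared significant because it stands in for a discarded one.
- **Weak correlation.** The selected and discarded columns must satisfy $\|X_{S^\perp}^\top X_S\|=O(K\sqrt n)$. For a fixed $S$ and independent Gaussian entries, this forces $d=O(K^2)$.
- **Rare selection events.** A central limit theorem does not by itself survive conditioning on an event of vanishing probability. With exchangeable noise variables, each set is selected with probability about $1/\binom dK$.

Our main contribution is a test that has none of these difficulties and whose validity needs no asymptotics. Assuming only a logistic model with at most $s$ nonzero coefficients, we construct $p$-values with
$$
\mathrm P\{P_j(\beta_j^*)\le\alpha\mid j\in\hat S\}\le\alpha .
$$
A second version is valid conditionally on the whole event $\{\hat S=S\}$. There is no condition on $X$, on $K$, on the size of the coefficients, or on the probability of selection. We then show that, under the usual conditions for debiased estimation, the first guarantee costs nothing in the limit: the test agrees with the truncated normal test built on an efficient estimator of $\beta_j^*$.

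Section 2 reviews the Gaussian theory and related work. Section 3 describes the setting. Section 4 presents the method and its validity, and Section 5 studies its power. Proofs are collected in Section 6, and Section 7 discusses limitations.

### Notation

The rows of $X\in\mathbb R^{n\times d}$ are $x_i^\top$, and $X_I$ consists of the rows in $I$. The $j$-th unit vector is $e_j$. We write $\|v\|$ for the Euclidean norm, $\|v\|_0$ for the number of nonzero entries, and $\|v\|_{(k)}=\max_{|A|\le k}\|v_A\|$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The distribution function of $\mathrm N(\mu,1)$ truncated to $[L,U]$ is $F_\mu^{[L,U]}$. Finally, $\psi(u)=\log(1+e^u)$ and $\ell=\log(nd)$.

## 2 Selective Inference and Related Works

### 2.1 Selective Inference in the Linear Regression Model

Let $y\sim\mathrm N(X\beta^*,I_n)$, suppose that $X^\top X$ is invertible, and put $z=X^\top y$. Let $\hat\beta_j$ be the least squares estimator in the full model, $\rho^{-2}$ its variance, and $T=\rho(\hat\beta_j-\beta_j^*)$. Then $T$ is standard normal and independent of the other scores $z_{-j}$. Moreover, $z_j-\rho T$ is a function of $z_{-j}$.

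Given $z_{-j}$, marginal screening selects $j$ with a given sign when $T$ lies in a half-line $[L,U]$. Hence $F_0^{[L,U]}(T)$ is uniform conditionally on selection, whatever the correlation between the columns. This is the polyhedral lemma of Lee et al. (2016), combined with the full-model target and minimal conditioning that Liu et al. (2018) developed for the Lasso.

The independence used here can be written as the Cameron–Martin formula
$$
\mathrm E\,G(T,z_{-j})=\mathrm E\bigl[e^{\lambda T-\lambda^2/2}\,G(T-\lambda,z_{-j})\bigr],\qquad G\ge0 .\tag{1}
$$
It is this formula that we extend to binary responses.

### 2.2 Related Works

Debiased estimators give asymptotic inference for a prespecified coefficient when $d>n$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Cai et al. (2023) treat binary outcomes and give a lower bound of order $n^{-1/2}+s\log d/n$ for the length of confidence intervals. Our estimator belongs to this family. Liu et al. (2018) mention such a construction for selective inference when $d>n$, and point out that their argument then breaks down because the contrast is no longer orthogonal to the other columns.

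### 2.3 Beyond Normality

Fithian et al. (2014) obtain exact selective tests in exponential families by conditioning on the nuisance statistics. In logistic regression with continuous regressors, these statistics generically determine $y$, and the test is trivial. Exact conditioning remains useful in special discrete models (see, e.g., Nakamura, 2026). Approximate conditioning (Barber and Janson, 2022) has an additive error, which gives no control conditionally on a rare event.

Asymptotic results without normality are given by Tian and Taylor (2017) and Tibshirani et al. (2018). For generalized linear models after the Lasso, see Taylor and Tibshirani (2018), Duchemin and De Castro (2022), Jasiak and Tuvaandorj (2023) and Shen et al. (2026). Tian and Taylor (2018) and Perry et al. (2026) add noise to the selection step. We know of no earlier test for a sparse logistic coefficient that is both valid in finite samples after unrandomized screening and asymptotically equivalent to the efficient truncated normal test.

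## 3 Setting and Assumptions

Let $n\ge4$, $1\le K<d$ and $s\ge1$, and let $X$ be any fixed matrix. An intercept, if present, is one of its columns. Validity uses a single assumption.

**(A0)** The $y_i\in\{0,1\}$ are independent, $\mathrm P(y_i=1)=\psi'(x_i^\top\beta^*)$, and $\|\beta^*\|_0\le s$.

Some bound of this kind is needed to identify $\beta_j^*$ when $d>n$. Sure screening implies it with $s=K$, but here $s$ and $K$ are unrelated.

### 3.1 Marginal Screening and Selection Event

Put $z=X^\top y$. Let $\hat S$ consist of the $K$ indices with the largest $|z_j|$, with ties broken by index. Let $\hat\zeta_j$ be the sign of $z_j$, taken to be $+1$ at zero.

Denote by $\tau_j$ the $K$-th largest of $|z_k|$, $k\ne j$. For a selected $j$, this is the largest discarded score. The event $E_{j,\zeta}=\{j\in\hat S,\ \hat\zeta_j=\zeta\}$ satisfies
$$
\{\zeta z_j>\tau_j\}\subset E_{j,\zeta}\subset\{\zeta z_j\ge\tau_j\}.\tag{2}
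$$
We also consider the finer events $E_{S,\zeta_S}=\{\hat S=S,\ \hat\zeta_S=\zeta_S\}$. We condition only on events of positive probability.

### 3.2 Selective Test

For $j\in\hat S$ and $\theta\in\mathbb R$, we test $\mathrm H_{0,j}:\beta_j^*=\theta$. Fix a set $I_0$ of pilot observations, with complement $I$. The set $I_0$ will be a vanishing fraction of the sample, and screening uses both $I_0$ and $I$.

The following may be arbitrary functions of $(X,y_{I_0})$:

- a pilot estimate $b$ with $\|b\|_0\le s$, which defines $\pi_i=\psi'(x_i^\top b)$, $w_i=\pi_i(1-\pi_i)$ and $W=\mathrm{diag}(w_i)_{i\in I}$;
- a contrast $a\in\mathbb R^I$ with $a^\top Wa=1$, and numbers $\rho>0$ and $\nu\ge2\|a\|_\infty$;
- tuning constants $\Gamma\ge1$ and $M\ge1$.

The triple $(a,\rho,\nu)$ depends on $j$, which we suppress where possible. Good choices, given in Section 5, satisfy $X_I^\top Wa\approx\rho e_j$. With residuals $r=(y_i-\pi_i)_{i\in I}$, define
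$$
\hat\beta_j=b_j+a^\top r/\rho,\qquad T=T(\theta)=\rho(\hat\beta_j-\theta).
$$

Conditions on the design are replaced by two checks on the observed data. Put
$$
v^\pm=X_I^\top r\pm\nu^{-1}(X_I^\top Wa-\rho e_j).
$$

**(G1)** For each sign and each $A\subset\{1,\dots,d\}$ with $|A|\le2s$, there is $g\in\mathbb R^I$ such that
$$
(v^\pm+X_I^\top Wg)_A=0,\qquad \|g\|_\infty\le\tfrac14,\qquad g^\top Wg\le\Gamma .
$$

**(G2)** $|a^\top r|\le\sqrt\Gamma$ and $\sum_{i\in I}a_i^2r_i^2\le1+\nu\sqrt\Gamma$.

In the language of covariate balancing (Hainmueller, 2012), (G1) says that any $2s$ columns can be balanced exactly by a small reweighting.

Let $f_0=a$ and $f_k=X_Ie_k/\rho$ for $1\le k\le d$. Put $D=\max_{k\ge0}\|f_k\|$, $D_\infty=\max_{k\ge0}\|f_k\|_\infty$ and $t_n=\log\{2(d+1)n^2\}$. Our two corrections are
$$
B=10\nu(\Gamma+4M^2),\qquad
\varepsilon=9D\bigl(M\nu\sqrt\Gamma+\sqrt{M\nu t_n}\bigr)+3D_\infty t_n .\tag{3}
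$$
Let $\mathcal G$ be the event that (G1) and (G2) hold and $\varepsilon\le1/4$. This event is observable. When it fails, we report the $p$-value 1.

## 4 Proposed Method

We first state the counterpart of (1). Let $N_\lambda(y)$ be the set of $y'\in\{0,1\}^n$ with $y'_{I_0}=y_{I_0}$ and
$$
\bigl|f_k^\top(y'_I-y_I)+\lambda\,1\{k\in\{0,j\}\}\bigr|\le\varepsilon/3,\qquad k=0,\dots,d .
$$
Passing from $y$ to $y'$ thus lowers $T$ and $z_j/\rho$ by about $\lambda$ and leaves every other score almost unchanged.

**Theorem 1 (Cameron–Martin inequality).** *Assume (A0) and let $T=T(\beta_j^*)$. For every $|\lambda|\le2M$ and every $G:\{0,1\}^n\to[0,\infty)$,*
$$
\mathrm E[G(y)\mid y_{I_0}]\ \ge\ \mathrm E\Bigl[1_{\mathcal G}\;e^{\lambda T-\lambda^2/2-|\lambda|B-\varepsilon}\min_{y'\in N_\lambda(y)}G(y')\Bigm|y_{I_0}\Bigr].
$$
*The set $N_\lambda(y)$ is nonempty on $\mathcal G$.*

The inequality has no additive error, so it applies to events of arbitrarily small probability. It also does not require $b$ to be close to $\beta^*$, which may well fail conditionally on a rare event.

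The proof flips a small random set of labels. The likelihood ratio of the flip involves the nuisance coefficients through the exponential of a linear function. If the flips preserved the relevant scores on average, Jensen's inequality would remove these coefficients, however large they are. We do not know which scores are relevant, but (G1) supplies a reweighting of the flips for every candidate set. The reweighting appears only in the proof, and its entropy cost is covered by $|\lambda|B$.

Given truncation points $L\le T\le U$, define
$$
\begin{aligned}
P^+&=e^{2\varepsilon}\bigl\{1-F_B^{[L+4\varepsilon,\,U+4\varepsilon]}(T-4\varepsilon)+2e^{-M^2/2}\bigr\},\\
P^-&=e^{2\varepsilon}\bigl\{F_{-B}^{[L-4\varepsilon,\,U-4\varepsilon]}(T+4\varepsilon)+2e^{-M^2/2}\bigr\}.
\end{aligned}\tag{4}
$$

**Theorem 2 (Polyhedral lemma for logistic regression).** *Assume (A0) and let $T=T(\beta_j^*)$. Let $E$ be an event, let $\mathcal H\subset E\cap\mathcal G$, and let $L,U$ be functions of $y$, possibly infinite, with $L\le T\le U$ on $\mathcal H$. Suppose that for all $y\in\mathcal H$, $|\lambda|\le2M$ and $y'\in N_\lambda(y)$:*

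1. *$L(y')$ and $U(y')$ are within $\varepsilon$ of $L(y)$ and $U(y)$, with infinite values unchanged;*
2. *$y'\in E$ whenever $L(y')<T(y')<U(y')$.*

*Define $P^\pm$ by (4) on $\mathcal H$ and as 1 elsewhere. Then $\mathrm P(P^\pm\le\alpha\mid E)\le\alpha$ for all $\alpha\in(0,1)$.*

### 4.1 Computing Truncation Points

For the event $E_{j,\zeta}$, define the margin $m_j=(\zeta z_j-\tau_j)/\rho$ and take
$$
[L,U]=\begin{cases}[\,T-m_j,\ \infty),&\zeta=+1,\\ (-\infty,\ T+m_j\,],&\zeta=-1.\end{cases}\tag{5}
$$
Let $P_j(\theta)=\min\{1,2P^+,2P^-\}$ on $\mathcal G$, and $P_j(\theta)=1$ otherwise. Let $\mathrm{gap}$ be the difference between the $K$-th and $(K+1)$-th largest $|z_k|$. Put $\tilde P_j=P_j$ if $\mathrm{gap}>\varepsilon\rho$, and $\tilde P_j=1$ otherwise.

**Corollary 1.** *Under (A0) alone, for all $\alpha\in(0,1)$,*
$$
\mathrm P\{P_j(\beta_j^*)\le\alpha\mid E_{j,\zeta}\}\le\alpha,\qquad
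\mathrm P\{\tilde P_j(\beta_j^*)\le\alpha\mid E_{S,\zeta_S}\}\le\alpha\quad(j\in S).
$$
*In particular, $C_j=\{\theta:P_j(\theta)>\alpha\}$ covers $\beta_j^*$ with probability at least $1-\alpha$ given $j\in\hat S$.*

Although (G1) ranges over many subsets, it has a sufficient condition that can be checked in polynomial time. Let $\Xi=X_I^\top WX_I$. Following the sparse eigenvalue relaxation of d'Aspremont et al. (2007), solve the semidefinite program
$$
\kappa=\sup_{Z=Z^\top}\Bigl\{\lambda_{\min}(\Xi-Z)-2s\max_{k,l}|Z_{kl}|\Bigr\}.
$$
Since $\|h\|_1^2\le2s\|h\|^2$ for $2s$-sparse $h$, we have $\lambda_{\min}(\Xi_{AA})\ge\kappa$ whenever $|A|\le2s$. Put $V=\max_\pm\|v^\pm\|_{(2s)}$. The choice $g_i=-x_{i,A}^\top\Xi_{AA}^{-1}v_A^\pm$ shows that (G1) follows from
$$
\kappa>0,\qquad V^2\le\kappa\Gamma,\qquad 4V\max_{i\in I}\|x_i\|_{(2s)}\le\kappa .\tag{6}
$$
Using (6) in place of (G1) can only increase the $p$-values, so validity is preserved.

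**Algorithm 1.**

1. Compute $z$ and $\hat S$ from all the data, and compute $b$ from the pilot observations.
2. For each $j\in\hat S$, compute $(a,\rho,\nu)$ and the corrections (3).
3. If (6) and (G2) hold and $\varepsilon\le1/4$, return $P_j$ from (4) and (5). Otherwise return 1.

### 4.2 Controlling Family-wise Error Rate

Reject $\beta_j^*=0$ when $j\in\hat S$ and $P_j(0)\le\alpha/K$. The probability of any false rejection is at most
$$
\frac\alpha K\sum_{j,\zeta}\mathrm P(E_{j,\zeta})=\alpha .
$$
With $\tilde P_j$ in place of $P_j$, the union bound gives the same control conditionally on $\hat S=S$. This is the selective family-wise error rate of Umezu and Takeuchi (2019), now controlled in finite samples and also for sets $S$ that omit active variables.

## 5 Statistical Power

We now show that the checks pass and the corrections are small. The following conditions are used only for this purpose. Probabilities in this section include the randomness of $X$, and (A0) holds given $X$.

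**(A1)** The $x_i$ are independent and identically distributed. For a constant $C_0$ and all $u$, $\|u^\top x_1\|_{\psi_2}\le C_0\|u\|$ and $\mathrm E(u^\top x_1)^2\ge\|u\|^2/C_0$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**(A2)** $\|\beta^*\|\le C_0$.

**(A3)** $s\ell^2/n\to0$ and $\ell^3/n\to0$.

Let $\Theta=\{\mathrm E\,\psi''(x_1^\top\beta^*)x_1x_1^\top\}^{-1}$ be the inverse Fisher information. We assume neither that $\Theta$ is sparse nor that the nonzero coefficients are large.

Let $\omega\to\infty$ so slowly that each ratio assumed to vanish in this section still vanishes after multiplication by any fixed power of $\omega$. Take $|I_0|=\lceil n/\omega\rceil$ and $N=|I|$. On $I_0$, minimize the average logistic loss plus $\omega\sqrt{\ell/|I_0|}\,\|\beta\|_1$, and let $b$ retain the $s$ largest entries in absolute value. As in Javanmard and Montanari (2014), let $\eta$ solve
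$$
\hat\sigma^2=\min\Bigl\{\tfrac1N\eta^\top W\eta:\ \bigl\|\tfrac1NX_I^\top W\eta-e_j\bigr\|_\infty\le\omega\sqrt{\ell/n},\ \ \|\eta\|_\infty\le\omega\Bigr\}.\tag{7}
$$
Report 1 if (7) is infeasible or $\hat\sigma=0$. Otherwise set
$$
a=\frac{\eta}{\hat\sigma\sqrt N},\qquad\rho=\frac{\sqrt N}{\hat\sigma},\qquad\nu=\frac{2\omega}{\hat\sigma\sqrt N},\qquad\Gamma=\omega^6s\ell,\qquad M=\sqrt{2\ell}.
$$
Define
$$
\bar\varepsilon=\omega^5\bigl\{(s\ell^2/n)^{1/2}+(\ell^3/n)^{1/4}\bigr\}\to0,\qquad \bar B=\omega^7s\ell/\sqrt n .
$$
Our benchmark is the uncorrected Gaussian $p$-value $P_j^0=2\min(F,1-F)$, where $F=F_0^{[L,U]}(T)$. Constants hidden in $\lesssim$ and $\asymp$ depend only on $C_0$ and the fixed level $\alpha$.

**Theorem 3.** *Assume (A0)–(A3), and let $K$ be arbitrary. For large $n$, there is an event $\Omega$ with $\mathrm P(\Omega)\ge1-(nd)^{-9}$ on which the following hold.*

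1. *For every $j$, the event $\mathcal G$ occurs, $\varepsilon\lesssim\bar\varepsilon$, $B\lesssim\bar B$, $\rho\asymp\sqrt n$, and $n/\rho^2\le\Theta_{jj}+o(1)$.*
2. *For every $j\in\hat S$ and every $\theta$,*
$$
|P_j(\theta)-P_j^0(\theta)|\lesssim\bar B+\bar\varepsilon\bigl\{1+\min(|T|,1/m_j)\bigr\}.
$$
3. *For every $j\in\hat S$ with $m_j\ge16\varepsilon$, the diameter of $C_j$ is $\lesssim(1+1/m_j)/\sqrt n+\omega^7s\ell/n$.*
4. *If $s\ell/\sqrt n\to0$, the polynomial-time check (6) passes for every $j$.*

For margins bounded away from zero, part 3 gives the usual rate for inference without selection, up to an arbitrarily slowly growing factor. In the root-$n$ regime the constants are recovered as well.

**Corollary 2.** *Assume (A0)–(A3) and $s\ell/\sqrt n\to0$.*

1. *For any deterministic sequence of indices $j$, $T(\beta_j^*)\to\mathrm N(0,1)$ in distribution. On $\Omega$, for selected variables with $m_j\to\infty$, the endpoints of $C_j$ are $\hat\beta_j\pm\{\bar\Phi^{-1}(\alpha/2)+o(1)\}/\rho$.*
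2. *Suppose that $\ell^5/n\to0$ and $\mathrm P(E_{j,\zeta})\ge(nd)^{-8}$. Given $E_{j,\zeta}$, both $P_j(\beta_j^*)$ and $P_j^0(\beta_j^*)$ converge in distribution to $\mathrm{Unif}(0,1)$.*
3. *If $K^4\ell^5/n\to0$, then with probability tending to one $\tilde P_j=P_j$ for all $j\in\hat S$.*

By part 1, a clearly selected variable receives an interval asymptotically no longer than the efficient full-sample interval. Part 2 covers noise variables selected with probability of order $K/d$. It shows that the test is not conservative in the limit. It also justifies the uncorrected closed-form test, once it is built on $\hat\beta_j$, without sure screening or weak correlation.

## 6 Theoretical Analysis

We use the inequalities of Hoeffding and Bernstein, the bounded differences inequality, and symmetrization and contraction, all as in Boucheron et al. (2013). In Sections 6.1 and 6.2 we condition on $y_{I_0}$, and sums over $i$ run over $I$.

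### 6.1 Proof of Theorem 1

The case $\lambda=0$ is trivial. The argument below does not use the sign of $\rho$. Replacing $(a,\rho)$ by $(-a,-\rho)$ negates $T$ and every $f_k$, exchanges $v^+$ and $v^-$, and preserves $\mathcal G$, $B$ and $\varepsilon$. It therefore suffices to treat $0<\lambda\le2M$.

We may assume $\varepsilon\le1/4$. Since $w_i\le1/4$, we have $D\ge\|a\|\ge2$ and $D_\infty\ge2/\sqrt n$. Also $t_n\ge4$. Hence (3) implies
$$
\lambda\nu\le1/8,\qquad\nu\sqrt\Gamma\le1,\qquad\varepsilon\ge2/n .\tag{8}
$$

**Step 1: reversing a random flip.** Let $Q(y',y)$ be the Markov kernel from $y'$ to $y$ that acts independently on the coordinates in $I$, with flip probabilities
$$
0\to1:\ \ \lambda\pi_i(\nu+a_i\pi_i),\qquad 1\to0:\ \ \lambda(1-\pi_i)\{\nu-a_i(1-\pi_i)\}.
$$
Fix $y$, and put $\varsigma_i=2y_i-1$ and
$$
p_i=\varsigma_i(\nu r_i+a_iw_i)=|r_i|\{\nu+\varsigma_ia_i(1-|r_i|)\}.
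$$
Since $|a_i|\le\nu/2$ and $w_i=|r_i|(1-|r_i|)$, we have $\nu w_i/2\le p_i\le\nu$.

Let $\mathrm P_b$ be the logistic law with coefficient $b$. The quantity $Q(y',y)\mathrm P_b(y')/\mathrm P_b(y)$ is a product over $i$. Checking $y_i=0$ and $y_i=1$ separately, its $i$-th factor is $\lambda p_i$ if $y_i'\ne y_i$, and $1+\lambda a_ir_i-\lambda p_i$ otherwise. The product therefore equals $\Lambda(y)R(y')$, where
$$
\Lambda(y)=\prod_i(1+\lambda a_ir_i)
$$
and $R$ is the law under which the indicators $\xi_i=1\{y'_i\ne y_i\}$ are independent with means $q_i=\lambda p_i/(1+\lambda a_ir_i)$.

Put $h=\beta^*-b$, $u_i=-\varsigma_ix_i^\top h$ and $Y=\sum_iu_i\xi_i$. Then $\mathrm P_{\beta^*}(y')/\mathrm P_{\beta^*}(y)=e^Y\,\mathrm P_b(y')/\mathrm P_b(y)$. Since $\sum_yQ(y',y)=1$,
$$
\mathrm E\,G=\sum_{y,y'}\mathrm P_{\beta^*}(y')Q(y',y)G(y')=\sum_y\mathrm P_{\beta^*}(y)\,\Lambda(y)\,\mathrm E_R\bigl[G(y')e^Y\bigr].
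$$
It remains to show, for $y\in\mathcal G$ and $\mathcal N=N_\lambda(y)$, that
$$
\log\Lambda(y)+\log\mathrm E_R[1_{\mathcal N}e^Y]\ge\lambda T-\lambda^2/2-\lambda B-\varepsilon .\tag{9}
$$

**Step 2: balancing.** The support $A$ of $h$ has at most $2s$ elements. Take $g$ from (G1) for $A$ and $v^+$, and put
$$
q_i^\circ=\lambda(p_i+\varsigma_i\nu w_ig_i)\in[\lambda p_i/2,\ 3\lambda p_i/2].
$$
Then
$$
\sum_i\varsigma_iq_i^\circ x_i=\lambda\{\rho e_j+\nu(v^++X_I^\top Wg)\},\qquad\text{so that}\qquad\sum_iq_i^\circ u_i=-\lambda\rho h_j .\tag{10}
$$
The last expression involves no nuisance coefficient.

Let $\delta=n^{-2}\le1/16$. Put $q_i'=q_i^\circ/(1-\delta)$ if $u_i\ge0$, and $q_i'=(1-\delta)q_i^\circ$ otherwise. Thus $q_i'\le1.6\lambda\nu$ and $|q_i'-q_i^\circ|\le1.6\delta\lambda p_i$. Let $R'$ be the product law with flip probabilities $q_i'$.

**Step 3: the flips land in $\mathcal N$.** We claim that
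$$
R'(\mathcal N)\ge1-\delta,\qquad R'(\mathcal N\mid\xi_i=1)\ge1-\delta\quad\text{for every }i.\tag{11}
$$
Note that $f_k^\top(y_I-y'_I)=\sum_i\varsigma_if_{ki}\xi_i$. We first bound its mean.

For $k\ge1$, the Cauchy–Schwarz inequality gives $|(X_I^\top Wg)_k|\le\sqrt\Gamma\|X_Ie_k\|/2$. Applying (G1) to $\{k\}$ gives the same bound for $|v_k^+|$. For $k=0$,
$$
\sum_i\varsigma_iq_i^\circ a_i=\lambda\{1+\nu(a^\top r+a^\top Wg)\},\qquad |a^\top r+a^\top Wg|\le2\sqrt\Gamma\le D\sqrt\Gamma .
$$
Together with (10), this shows that $\sum_i\varsigma_if_{ki}q_i^\circ$ is within $\lambda\nu\sqrt\Gamma D$ of $\lambda1\{k\in\{0,j\}\}$ for every $k$. Replacing $q^\circ$ by $q'$ adds at most $1.6\delta\lambda\nu\sqrt nD\le0.2\lambda\nu D$. The total error in the mean is at most $3DM\nu\sqrt\Gamma$.

The variance is at most $3.2M\nu D^2$. By Bernstein's inequality, the deviation from the mean exceeds $3D\sqrt{M\nu t_n}+D_\infty t_n/3$ with probability at most $2e^{-t_n}$. The same holds with the $i$-th summand omitted, and that summand contributes at most $D_\infty$. In either case, all errors add up to at most $\varepsilon/3$. A union bound over the $d+1$ values of $k$ proves (11).

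Let $R''=R'(\,\cdot\mid\mathcal N)$. By (11), $(1-\delta)q_i'\le R''(\xi_i=1)\le q_i'/(1-\delta)$. The definition of $q_i'$ then gives $u_iR''(\xi_i=1)\ge u_iq_i^\circ$ for each $i$. By Jensen's inequality and (10),
$$
\log\mathrm E_R[1_{\mathcal N}e^Y]\ge\mathrm E_{R''}Y-\mathrm{KL}(R''\|R)\ge-\lambda\rho h_j-\mathrm{KL}(R''\|R).\tag{12}
$$

**Step 4: the entropy cost.** By (8), $|\lambda a_ir_i|\le1/16$ and $q_i(1-q_i)\ge0.8\lambda p_i$. Also
$$
|q_i'-q_i|\le\lambda\bigl(\nu w_i|g_i|+1.6\delta p_i+\tfrac{16}{15}\lambda p_i|a_ir_i|\bigr).
$$
By (G2) and (8), $\sum_ia_i^2r_i^2\le2$. Using $\nu w_i/2\le p_i\le\nu$, we obtain
$$
\mathrm{KL}(R'\|R)\le\sum_i\frac{(q_i'-q_i)^2}{q_i(1-q_i)}\le3.75\,\lambda\nu\,(2\Gamma+0.04+2.28\lambda^2).
$$
Put $\delta'=R'(\mathcal N^c)\le\delta$. Splitting the divergence over $\mathcal N$ and its complement gives
$$
\mathrm{KL}(R'\|R)\ge(1-\delta')\,\mathrm{KL}(R''\|R)-\mathrm{Ent}(\delta'),
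$$
where $\mathrm{Ent}$ is the binary entropy. We have $\mathrm{Ent}(\delta')\le\delta\log(1/\delta)+\delta\le\sqrt\delta=1/n$. Hence, by (8),
$$
\mathrm{KL}(R''\|R)\le\lambda\nu(8\Gamma+0.16+9.12\lambda^2)+\varepsilon .\tag{13}
$$

Finally, $\log(1+x)\ge x-x^2/2-|x|^3/2$ for $|x|\le1/3$, and $\sum_i|a_ir_i|^3\le\nu$. With (G2) and $2\lambda\sqrt\Gamma\le\Gamma+\lambda^2$, this gives
$$
\log\Lambda(y)\ge\lambda a^\top r-\lambda^2/2-\lambda\nu(\Gamma+3\lambda^2)/4 .\tag{14}
$$
Now $a^\top r-\rho h_j=T$, and $\nu(8.25\Gamma+0.16+9.87\lambda^2)\le B$. Combining (12)–(14) proves (9). ∎

### 6.2 Proof of Theorem 2

Write $\gamma(l,u)=\Phi(u)-\Phi(l)$ and $\phi^*(x)=\sup_{|x'-x|\le\varepsilon}\phi(x')$.

**Lemma 1.** *For $l<u$, the integral of $\phi^*$ over $\{x:l+\varepsilon\le x\le u-\varepsilon\}$ is at most $(1+\varepsilon)\gamma(l,u)$.*

*Proof.* A superlevel set $(-x,x)$ of $\phi$ corresponds to the superlevel set $(-x-\varepsilon,x+\varepsilon)$ of $\phi^*$. Compare the lengths of $(-x-\varepsilon,x+\varepsilon)\cap[l+\varepsilon,u-\varepsilon]$ and $(-x,x)\cap[l,u]$. The first exceeds the second by at most $2\varepsilon$, and does not exceed it at all unless $x<x_1:=\min(u,-l)$. If $x_1\le0$, we are done. Otherwise, integrating over the levels bounds the excess by
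$$
2\varepsilon\{\phi(0)-\phi(x_1)\}=\varepsilon\int_{-x_1}^{x_1}|x|\phi(x)\,dx\le\varepsilon\,\gamma(-x_1,x_1)\le\varepsilon\,\gamma(l,u).\qquad∎
$$

We treat $P^+$. The result for $P^-$ follows on replacing $(T,L,U,\lambda)$ by $(-T,-U,-L,-\lambda)$. Subtract $B$ from $T$, $L$ and $U$, so that for $\lambda\ge0$ we may take $B=0$ in both Theorem 1 and (4).

Put $\delta_M=e^{-M^2/2}$, and define $\alpha_0$ by $\alpha=e^{2\varepsilon}(\alpha_0+2\delta_M)$. If $\alpha_0\le0$, the test never rejects. Otherwise $0<\alpha_0<1-2\delta_M$.

Let $c(l,u)$ be the upper $\alpha_0$-quantile of the standard normal law truncated to $[l,u]$. It is nondecreasing in each argument. For $x\ge0$, the ratio $\phi(\cdot+x)/\phi$ is nonincreasing, and so
$$
c(l+x,u+x)\le c(l,u)+x .\tag{15}
$$

For a given $y$, write $l=L+4\varepsilon$, $u=U+4\varepsilon$ and $c=c(l,u)$. The rejection region is
$$
\mathcal R=\{y\in\mathcal H:\ T\ge c+4\varepsilon\}.
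$$
Let $x_0$ be the point of $[l,u]$ nearest to zero. Split $\mathcal R$ into $\mathcal R_1$, where $T\le x_0+M$, and $\mathcal R_2$, where $T>x_0+M$. Below, $T',L',U'$ denote values at $y'$.

**The region $\mathcal R_2$.** Here $x_0<T<u$, so $x_0\ge0$ and $T>M$. Every $y'\in N_M(y)$ satisfies
$$
T'>l-\varepsilon\ge L',\qquad T'\le T-M+\varepsilon<U'.
$$
Hence $y'\in E$. Theorem 1 with $G=1_E$ and $\lambda=M$ gives
$$
\mathrm P(\mathcal R_2)\le e^{\varepsilon}\delta_M\,\mathrm P(E).\tag{16}
$$

**The region $\mathcal R_1$.** For any $y'$, put $l'=L'+5\varepsilon$, $u'=U'+3\varepsilon$ and $c'=c(l',u')$. Define
$$
k_{y'}(x)=\frac{\phi^*(x)\,1\{c'+\varepsilon\le x\le u'-\varepsilon\}}{(1+\varepsilon)\,\alpha_0\,\gamma(l',u')},\qquad G_\lambda(y')=1_{E\setminus\mathcal R}(y')\,k_{y'}(T'+\lambda),
$$
with $k_{y'}=0$ if $l'\ge u'$. Since $\gamma(c',u')=\alpha_0\gamma(l',u')$, Lemma 1 gives $\int k_{y'}\le1$. Therefore
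$$
\int_0^{2M}\mathrm E\,G_\lambda\,d\lambda\le\mathrm P(E\setminus\mathcal R).\tag{17}
$$

Take $y\in\mathcal R_1$ and $\lambda$ such that $T-\lambda\in J:=[\max(l,x_0-M),\,c]$. Then $4\varepsilon\le\lambda\le2M$. Every $y'\in N_\lambda(y)$ has three properties.

- *It lies in $E$.* We have $T'\ge T-\lambda-\varepsilon>L+\varepsilon\ge L'$ and $T'\le c+\varepsilon\le T-3\varepsilon<U'$.
- *It does not lie in $\mathcal R$.* By (15), membership would require $T'\ge c(l-\varepsilon,u-\varepsilon)+4\varepsilon\ge c+3\varepsilon$.
- *The point $T'+\lambda$ lies in the support of $k_{y'}$.* We have $l\le l'\le l+2\varepsilon$ and $u-2\varepsilon\le u'\le u$. Since $l<c\le u-8\varepsilon$, it follows that $l'<u'$, and (15) gives $c'\le c+2\varepsilon$. Hence $c'+\varepsilon\le T-\varepsilon\le T'+\lambda\le T+\varepsilon\le u'-\varepsilon$.

Moreover, $\phi^*(T'+\lambda)\ge\phi(T)$ and $\gamma(l',u')\le\gamma(l,u)$. Consequently
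$$
\min_{y'\in N_\lambda(y)}G_\lambda(y')\ge\frac{\phi(T)}{(1+\varepsilon)\,\alpha_0\,\gamma(l,u)} .\tag{18}
$$

If $l<x_0-M$, then $x_0\le0$. Since $\phi(x-M)\le\delta_M\phi(x)$ for $x\le0$, we then have $\gamma(l,x_0-M)\le\delta_M\gamma(l,u)$. In all cases,
$$
\int_J\phi\ge(1-\alpha_0-\delta_M)\,\gamma(l,u).
$$
Apply Theorem 1 to each $G_\lambda$ and integrate over $\lambda$. Using (17), (18) and $e^{\lambda T-\lambda^2/2}\phi(T)=\phi(T-\lambda)$, we obtain
$$
\mathrm P(E\setminus\mathcal R)\ge e^{-2\varepsilon}\,\frac{1-\alpha_0-\delta_M}{\alpha_0}\,\mathrm P(\mathcal R_1).
$$
Adding $\mathrm P(\mathcal R_1)$ to both sides gives
$$
\mathrm P(\mathcal R_1)\le\frac{e^{2\varepsilon}\alpha_0}{1-\delta_M}\,\mathrm P(E)\le e^{2\varepsilon}(\alpha_0+\delta_M)\,\mathrm P(E).
$$
With (16), this is $\mathrm P(\mathcal R\mid y_{I_0})\le\alpha\,\mathrm P(E\mid y_{I_0})$. Averaging over $y_{I_0}$ completes the proof. ∎

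### 6.3 Proof of Corollary 1

The finite endpoint in (5) is $T-z_j/\rho+\zeta\tau_j/\rho$. An order statistic is 1-Lipschitz in the maximum norm. On $N_\lambda(y)$, the shifts of $T$ and $z_j/\rho$ cancel up to $2\varepsilon/3$, and $\tau_j/\rho$ moves by at most $\varepsilon/3$. This verifies condition 1 of Theorem 2. Condition 2 and $L\le T\le U$ follow from (2). Apply the theorem with $\mathcal H=E_{j,\zeta}\cap\mathcal G$ to both tails.

For the finer event, take $\mathcal H=E_{S,\zeta_S}\cap\mathcal G\cap\{\mathrm{gap}>\varepsilon\rho\}$. On $N_\lambda(y)$, every score other than $z_j$ moves by at most $\varepsilon\rho/3$. The variables in $S\setminus\{j\}$ therefore keep their signs and stay strictly above all variables outside $S$. If also $\zeta_jz_j(y')>\tau_j(y')$, then $y'\in E_{S,\zeta_S}$. Theorem 2 applies again. ∎

### 6.4 Proof of Theorem 3

Each probabilistic bound below fails with probability $O((nd)^{-11})$ when its constant is chosen large enough. We let $\Omega$ be the intersection of these events over all $j$. Put $\mu_i=\psi'(x_i^\top\beta^*)$.

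For $J\in\{I_0,I\}$, Bernstein's inequality with a net argument, and the sub-Gaussian tail bound, give
$$
\|X_Jh\|^2\lesssim|J|\,\|h\|^2\ \text{ for all }\|h\|_0\le2s,\qquad\max_{i,k}|x_{ik}|\lesssim\sqrt\ell .\tag{19}
$$
We also need a lower bound, which we obtain by the small-ball method of Mendelson (2015).

**Lemma 2.** *Let $J\in\{I_0,I\}$, and let $\beta^\circ$ be independent of $X_J$ with $\|\beta^\circ\|\le C_0+1$. There are constants $c_1,C_1>0$ such that, with the above probability, every unit vector $h$ with $\|h\|_1\le4\sqrt s$ satisfies*
$$
\#\{i\in J:\ |x_i^\top\beta^\circ|\le C_1,\ |x_i^\top h|\ge c_1\}\ge c_1|J| .
$$

*Proof.* By (A1) and the Paley–Zygmund inequality, there is $c_1>0$ with $\mathrm P(|x_1^\top h|\ge2c_1)\ge4c_1$ for all unit $h$. Condition on $\beta^\circ$, and choose $C_1$ so that $\mathrm P(|x_i^\top\beta^\circ|>C_1)\le2c_1$ for $i\in J$.

Let $\chi(u)=\min\{(|u|/c_1-1)_+,1\}$. The average of $\chi(x_i^\top h)1\{|x_i^\top\beta^\circ|\le C_1\}$ over $J$ has mean at least $2c_1$. By symmetrization, contraction and the bound on $\|h\|_1$, its largest deviation from the mean has expectation $\lesssim\sqrt{s\ell/|J|}\to0$. By bounded differences, this deviation exceeds $c_1$ with probability at most $e^{-c_1^2|J|/2}$ for large $n$. ∎

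**The pilot.** We follow the standard argument for the Lasso (Negahban et al., 2012). Let $\lambda_0=\omega\sqrt{\ell/|I_0|}$, and let $\tilde h$ be the error of the penalized estimator. By Hoeffding's inequality and (19), the gradient of the average loss at $\beta^*$ has maximum norm at most $\lambda_0/2$. Comparing objective values shows that $\|\tilde h\|_1\le4\sqrt s\|\tilde h\|$, and that the Bregman divergence of the loss is at most $1.5\lambda_0\sqrt s\|\tilde h\|$.

By Lemma 2 with $\beta^\circ=\beta^*$, this divergence is $\gtrsim\min(\|\tilde h\|^2,\|\tilde h\|)$. Since $\lambda_0\sqrt s\to0$, we get $\|\tilde h\|\lesssim\lambda_0\sqrt s$. Retaining the $s$ largest entries at most doubles the error. With $h=\beta^*-b$, it follows that
$$
\|h\|^2\lesssim\omega^3s\ell/n,\qquad\|\mu_I-\pi_I\|^2\le\|X_Ih\|^2\lesssim\omega^3s\ell .\tag{20}
$$

**The contrast.** Condition on the pilot observations. For an independent row $x$, put $w(x)=\psi''(x^\top b)$ and $\Sigma_b=\mathrm E\,w(x)xx^\top$. The eigenvalues of $\Sigma_b$ and $\Theta^{-1}$ are bounded above and below, by (A1) and the two probability bounds in the proof of Lemma 2. Also $\|\Sigma_b-\Theta^{-1}\|\lesssim\|h\|$.

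Let $[\,\cdot\,]$ denote clipping to $[-\omega,\omega]$, and consider the continuous map
$$
u\mapsto\Sigma_b^{-1}\bigl\{e_j+\mathrm E\,w(x)\,x\,(x^\top u-[x^\top u])\bigr\}
$$
on the ball of radius $2\|\Sigma_b^{-1}\|$. Since $|t-[t]|\le t^2/\omega$, the expectation has norm $O(1/\omega)$, so the ball is mapped into itself. Brouwer's theorem gives a fixed point $u$, which satisfies
$$
\mathrm E\,w(x)\,x\,[x^\top u]=e_j,\qquad\|u-\Sigma_b^{-1}e_j\|\lesssim1/\omega .
$$

By Bernstein's inequality, $\eta_i=[x_i^\top u]$ is feasible in (7), with objective at most $u^\top\Sigma_bu+o(1)=\Theta_{jj}+o(1)$. Conversely, the $j$-th constraint, the Cauchy–Schwarz inequality and (19) give $\hat\sigma\gtrsim1$. Hence
$$
\rho\asymp\sqrt n,\qquad\nu\asymp\omega/\sqrt n,\qquad D\lesssim\omega,\qquad D_\infty\lesssim(\omega+\sqrt\ell)/\sqrt n .
$$
Substitution in (3) gives $\varepsilon\lesssim\bar\varepsilon$ and $B\lesssim\bar B$.

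**The checks.** Given $(X,y_{I_0})$, Hoeffding's inequality gives
$$
|f^\top(y_I-\mu_I)|\lesssim\|f\|\sqrt\ell\tag{21}
$$
when $f$ is a column of $X_I$, the vector $a$, or the vector with entries $a_i^2(1-2\pi_i)$. Note that $r_i^2=w_i+(1-2\pi_i)r_i$. By (20) and (21), both $|a^\top r|$ and $\nu^{-1}|\sum_ia_i^2r_i^2-1|$ are $\lesssim\omega^{5/2}\sqrt{s\ell}=o(\sqrt\Gamma)$. This proves (G2).

The constraint in (7) gives $\nu^{-1}\|X_I^\top Wa-\rho e_j\|_\infty\le\sqrt{n\ell}/2$. With (19)–(21), we obtain
$$
V\lesssim\sqrt{\omega^3sn\ell}.
$$
For $|A|\le2s$, consider the compact convex set $\{(X_I^\top Wg)_A:\|g\|_\infty\le1\}$. Its support function at a unit vector $h'$ supported on $A$ is $\sum_{i\in I}w_i|x_i^\top h'|$. This is $\gtrsim n$ by Lemma 2 with $\beta^\circ=b$. The set therefore contains a centered ball of radius $\gtrsim n$.

Thus the equation in (G1) has a solution with $\|g\|_\infty\lesssim V/n\to0$ and $g^\top Wg\lesssim\omega^3s\ell=o(\Gamma)$. This completes part 1.

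For part 4, take $Z=\Xi-N\Sigma_b$. Its entries are $O(\sqrt{n\ell})$ by Bernstein's inequality, so $\kappa\gtrsim n$ when $s\ell/\sqrt n\to0$. Then $V^2/\kappa=o(\Gamma)$, and by (19),
$$
V\max_i\|x_i\|_{(2s)}/\kappa\lesssim\omega^{3/2}s\ell/\sqrt n\to0 .
$$
Hence (6) holds.

**Comparison with the Gaussian formula.** By symmetry, take $U=\infty$. A normal law of unit variance truncated to an interval has variance at most one. Since $\partial_\mu F_\mu^{[L,U]}(x)$ is the covariance of such a variable with an indicator, its absolute value is at most $1/2$.

If $L<\mu$, the truncated density is at most $2\phi(0)<1$. Otherwise it is decreasing, and its value at $L$ is at most $1+L-\mu$. So the density at $x>L$ is at most
$$
\min\bigl\{1+(L-\mu)_+,\ 1+1/(x-L)\bigr\}.\tag{22}
$$

By translation, the two distribution functions in (4) equal $F^{[L,U]}_{\pm(B-4\varepsilon)}(T\mp8\varepsilon)$. Move the mean to zero, and then move the argument to $T$. This gives
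$$
|P^+-(1-F)|+|P^--F|\lesssim B+\varepsilon\{1+\min(|T|,1/m_j)\}+1/(nd).\tag{23}
$$
Here the bound with $1/m_j$ uses (22) when $m_j\ge16\varepsilon$, and is trivial otherwise. Part 2 follows.

For part 3, let $x=T-B-4\varepsilon\ge1$. Since $\phi(t)/\bar\Phi(t)\ge t$ and $m_j\ge16\varepsilon$, the tail probability in $P^+$ is
$$
\frac{\bar\Phi(x)}{\bar\Phi(x-m_j+8\varepsilon)}\le\exp\{-(x-1)\min(m_j/2,1)\}.
$$
The tail probability in $P^-$ is always at most $\Phi(T+B+4\varepsilon)$. Hence $\theta\in C_j$ forces $|T(\theta)|\lesssim1+B+1/m_j$. Dividing by $\rho$ proves part 3. ∎

### 6.5 Proof of Corollary 2

Now $\bar B\to0$. A Taylor expansion of $\psi'$ gives
$$
T(\beta_j^*)=a^\top(y_I-\mu_I)+(X_I^\top Wa-\rho e_j)^\top h+O(\nu\|X_Ih\|^2).
$$
By (7) and (20), the last two terms are $O(\bar B)$ on $\Omega$. Given $(X,y_{I_0})$, the first term is a sum of independent centered variables bounded by $\nu\to0$. Its variance is $1+O(\nu\|a\|\|\mu_I-\pi_I\|)$, which tends to one in probability. Lindeberg's theorem gives asymptotic normality.

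If $m_j\to\infty$, then $F-\Phi(T)\to0$ uniformly in $\theta$. To see this when $U=\infty$, write $1-F=\bar\Phi(T)/\bar\Phi(T-m_j)$ and treat $T\le m_j/2$ and $T>m_j/2$ separately. Part 1 now follows from (23).

By (21), $|T(\beta_j^*)|\lesssim\omega\sqrt\ell$ for all $j$ on $\Omega$. Since $s\ell\le\sqrt n$ eventually,
$$
\bar\varepsilon\{1+|T(\beta_j^*)|\}\lesssim\varepsilon^*:=\omega^6(\ell^5/n)^{1/4}.
$$
In part 2, $\varepsilon^*\to0$ and $\mathrm P(\Omega^c\mid E_{j,\zeta})\to0$. Theorem 2, averaged over $X$, and (23) give
$$
\mathrm P(F\le x\mid E_{j,\zeta})\le x+o(1),\qquad\mathrm P(1-F\le x\mid E_{j,\zeta})\le x+o(1)
$$
for all $x\in(0,1)$. These two bounds force $F$ to be asymptotically uniform. The same then holds for $P_j^0$ and, by (23), for $P_j$.

For part 3, suppose that $\Omega$ occurs and the gap check fails for some $j$. The variable $k$ ranked $K$-th then has margin $m_k\lesssim\bar\varepsilon$. Consider its one-sided $p$-value at $\beta_k^*$ on the side of the finite endpoint, namely $P^-$ if $\hat\zeta_k=+1$ and $P^+$ otherwise. Its tail probability is the mass of an interval of length $O(\bar\varepsilon)$. By (22), this $p$-value is at most $C\varepsilon^*$ for a constant $C$. Theorem 2 therefore bounds the probability of failure by
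$$
\mathrm P(\Omega^c)+C\varepsilon^*\sum_{k,\zeta}\mathrm P(E_{k,\zeta})=\mathrm P(\Omega^c)+CK\varepsilon^*\to0 .\qquad∎
$$

## 7 Concluding Remarks and Future Research

The truncated normal test requires less than normality. A one-sided form of the Cameron–Martin formula is enough, and sparse logistic regression satisfies such a form in finite samples, uniformly over the nuisance coefficients. Marginal screening fits this argument well, because its scores are the sufficient statistics of the full model.

The results have limitations. The correction $\varepsilon$ is at least of order $n^{-1/4}$ and its constants are not optimized, so the corrected $p$-value is informative only in very large samples. We have not studied it numerically. The logistic model and the bound $s$ must be correct. Finally, although $\tilde P_j$ is valid for every $K$, we have shown that it agrees with $P_j$ only when $K^4\ell^5=o(n)$.

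The first and last limitations come from treating the fluctuation of the scores under random flips as a worst-case error. Averaging over that fluctuation may give smaller corrections. It would also be useful to construct suitable kernels for other generalized linear models, and to analyze power in interaction models, where (A1) fails although Corollary 1 still applies.
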